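\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the convergence of partial derivatives\\
for sparse deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Wu and Li states that least squares over softplus networks with
$\ell_1$-constrained weights estimates the gradient of the regression function
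with squared error of order $n^{-1/4}\log n$, and with only logarithmic
dependence on the number of weights. We give a short proof. The increments of a
network are dominated by those of one explicit linear map of its weights, so a
single Gaussian comparison handles the loss and all the layers together. One
integration by parts then passes to the gradient. The proof uses no covering
numbers, chaining or layerwise contraction. It recovers the constants of Wu and
Li, and it also gives a bound without the factor $\log n$.
\end{abstract}

\section{Introduction}

Let $y_i=f_0(x_i)+\xi_i$, $i=1,\dots,n$, be noisy observations of a function of
$d$ variables, where $d$ may far exceed $n$. The partial derivatives of $f_0$
show which variables matter \citep{Rosasco}. For a neural network they have an
advantage over the weights, since they are determined by the function that the
network computes.

On the side of generalization, two methods are common for $\ell_1$-constrained
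networks. The first covers the parameter set and applies Dudley's entropy
integral \citep{Taheri}. The second peels off the layers one at a time with a
contraction inequality \citep{Neyshabur,Golowich}. Peeling needs a fixed radius
for each layer. For ReLU networks this can be arranged by rescaling
\citep{BK}. When the activation is not homogeneous and the layers share one
budget, a further step is needed, such as a union bound over the ways of
dividing the budget. In a related setting, \citet{NN} cover a family of
rescaled activations.

On the side of derivative estimation, \citet{Ding} used Green's formula to
analyze networks trained with a gradient penalty, and \citet{XY} treated more
general convex losses. \citet{WL} considered least squares under a single
$\ell_1$ constraint, with no gradient penalty. Their main result, Theorem~3.16
of their paper, bounds the error of the fitted gradient. Their argument, the only
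one we know for this theorem, has six lemmas. It uses Rademacher contraction, a
transfer of covers from weights to functions, Sudakov's minoration and a
truncated entropy integral.

In this note we replace those four steps by one application of the
Sudakov--Fernique inequality, from which Sudakov's minoration is itself usually
derived. The key is Lemma~\ref{lem-linear}: if the first layer is measured by
its output and the other layers by their weights, then the network is a
Lipschitz function of a \emph{linear} image of its parameters. The supremum over
networks thereby reduces to that of a linear form over an $\ell_1$ ball. The
rate for the gradient (Theorem~\ref{thm-grad}) follows by a short induction and
an integration by parts. A last elementary step, needed only to match
constants, gives the inequality in the form stated by Wu and Li
(Corollary~\ref{cor-WL} and Remark~\ref{rem-WL}).

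The tools are not new. Gaussian comparison for Lipschitz functions of
vector-valued classes appears in \citet{BM}; see also \citet{Maurer}.
\citet{Chi} and \citet{vdG} used multivariate contraction for
$\ell_1$-penalized models with several linear predictors, and these are the
closest precedents for our argument. Lemma~\ref{lem-linear} modifies the
Lipschitz estimates of \citet{Taheri} and \citet{WL}. The plan of combining a
risk bound, a Laplacian bound and Green's formula is that of \citet{WL}. Our
contribution is the choice of the linear map and the shorter proof it permits.

\textbf{Notations}. The coordinates of $x\in\R^d$ are $x^1,\dots,x^d$, and
$\|\cdot\|_q$ is the $\ell_q$-norm. For a matrix, $\|\cdot\|_{1,1}$ is the sum
of the absolute values of the entries and $\|\cdot\|_F$ is the Frobenius norm.
The gradient $\nabla$ and the Laplacian $\Delta$ act on the input $x$. We write
$\|g\|_{L^2}^2=\int_\X\|g(x)\|_2^2\,p(x)\,dx$, where $p$ is the density of the
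input, and $\log_+t=\max\{\log t,0\}$.

\section{Problem setup}

This section recalls the setting of \citet{WL}.

\subsection{Nonparametric regression problems}

The data are $n$ independent copies of a pair $(x,y)\in\X\times\mathcal Y$ with
\[
y=f_0(x)+\xi,\qquad \E[\xi\mid x]=0 .
\]
The input has density $p$ on the bounded set $\X\subset\R^d$.

\subsection{Sparse deep neural networks}

Fix $L\ge2$, $r>0$ and widths $d_0=d,d_1,\dots,d_L=1$. For
$\Theta=(\theta_1,\dots,\theta_L)$ with $\theta_l\in\R^{d_l\times d_{l-1}}$, put
\[
z_1=\theta_1x,\qquad z_l=\theta_l\,\sigma(z_{l-1})\quad(2\le l\le L),\qquad
f_\Theta(x)=z_L .
\]
The activation $\sigma(t)=\log(1+e^t)-\log2$ acts coordinatewise. We use only
that
\[
\sigma(0)=0,\qquad 0\le\sigma'\le1,\qquad 0\le\sigma''\le1/4 .
\]
We regard $\Theta$ as a vector in $\R^P$, where $P\ge2$ is the number of
weights, and write $a_l=\|\theta_l\|_{1,1}$. Let
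$\varTheta_r=\{\Theta:a_1+\dots+a_L\le r\}$ be the $\ell_1$ ball of radius $r$,
and let $\F_r=\{f_\Theta:\Theta\in\varTheta_r\}$. We assume $f_0\in\F_r$. The
estimator is any measurable choice of
\[
\hat f\in\argmin_{f\in\F_r}\ \sum_{i=1}^n(f(x_i)-y_i)^2 .
\]
By the AM--GM inequality,
\begin{equation}\label{amgm}
\text{$k$ nonnegative numbers with sum at most $r$ have product at most
$(r/k)^k$.}
\end{equation}
Our bounds involve $m=(\E\|x\|_\infty^2)^{1/2}$ and the constants
\[
A=\Big(\frac rL\Big)^{L},\qquad C=\Big(\frac r{L-1}\Big)^{L-1},\qquad
B=rC\sqrt{2L\log P},\qquad S=\sum_{k=1}^{L-1}\Big(\frac rk\Big)^k .
\]

\subsection{Nonparametric estimation of partial derivatives}

We estimate $\nabla f_0$ by $\nabla\hat f$ and measure the error by
$\E\|\nabla\hat f-\nabla f_0\|_{L^2}^2$. As in \citet{WL}, $\X$ and $p$ are
understood to be regular enough for the divergence theorem. A Lipschitz domain
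with a Lipschitz density suffices.

\section{Main results}

We bound first the error of the model and then that of its gradient. All proofs
are in the appendices.

\subsection{Convergence of the model}\label{sec-model}

\begin{assumption}[Bounded loss]\label{as-loss}
$|f(x)-y|\le b_0$ for all $f\in\F_r$ and $(x,y)\in\X\times\mathcal Y$.
\end{assumption}

\begin{assumption}[Bounded inputs]\label{as-input}
$\|x\|_\infty\le R$ for all $x\in\X$.
\end{assumption}

For each input $x$, define a linear map on $\R^P$ by
\[
T_x\Theta=\big(\theta_1x,\ \|x\|_\infty\theta_2,\ \dots,\
\|x\|_\infty\theta_L\big),
\]
where the right side is read as one long vector. Each column of $T_x$ is a unit
vector multiplied by some $x^j$ or by $\|x\|_\infty$. So each column has
Euclidean norm at most $\|x\|_\infty$.

\begin{lemma}[Domination by a linear map]\label{lem-linear}
For all $x\in\R^d$ and $\Theta,\Theta'\in\varTheta_r$,
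\[
|f_\Theta(x)-f_{\Theta'}(x)|\le C\sqrt L\,\|T_x(\Theta-\Theta')\|_2 .
\]
\end{lemma}

One Gaussian comparison turns this lemma into a risk bound.

\begin{theorem}[Convergence of the model]\label{thm-model}
Under Assumptions \ref{as-loss} and \ref{as-input}, for every $n\ge1$,
\[
\E\|\hat f-f_0\|_{L^2}^2\le\frac{8b_0Bm}{\sqrt n}.
\]
\end{theorem}

\begin{remark}
(i) The corresponding bound in \citet[Theorem 3.8]{WL} is
$96b_0B(1+m\log(c_1\sqrt n))/\sqrt n$, where
\begin{equation}\label{c1}
c_1=\frac{R}{6rL^{3/2}\sqrt{2\log P}} .
\end{equation}
Theorem~\ref{thm-model} implies it once $c_1\sqrt n\ge e^{1/12}\approx1.09$. Some
lower bound on $c_1\sqrt n$ is needed, since their expression is negative when
$c_1\sqrt n$ is small.

(ii) It is essential to keep $\theta_1x$ in $T_x$. Lemma 3.6 of \citet{WL}
asserts Lemma~\ref{lem-linear} with $\|x\|_\infty\theta_1$ in its place, and
this fails in high dimension. Take $L=2$, $d_1=1$ and $x=(1,\dots,1)$. At
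$\theta_1=0$, $\theta_2=r/2$, the gradient in $\theta_1$ has norm $r\sqrt d/4$,
which exceeds $C\sqrt L=\sqrt2\,r$ when $d>32$. The present proof therefore also
closes a gap in the original one.
\end{remark}

\subsection{Convergence of partial derivatives}\label{sec-grad}

\begin{lemma}[Bounded gradient and Laplacian]\label{lem-deriv}
Every $f\in\F_r$ satisfies $\|\nabla f\|_1\le A$ and $|\Delta f|\le AS/4$ on
$\R^d$.
\end{lemma}

In particular, $\Lambda=\sup\{\|\nabla f(x)\|_1:f\in\F_r,\ x\in\X\}$ is at most
$A$. The remaining two assumptions are also those of \citet{WL}.

\begin{assumption}[Boundary condition]\label{as-boundary}
The normal derivatives of $f_0$ and $\hat f$ vanish on $\partial\X$.
\end{assumption}

\begin{assumption}[Bounded derivatives of the log-density]\label{as-density}
$\|\nabla\log p\|_\infty\le b_1$ on $\X$.
\end{assumption}

\begin{theorem}[Convergence of partial derivatives]\label{thm-grad}
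Under Assumptions \ref{as-loss}, \ref{as-input}, \ref{as-boundary} and
\ref{as-density}, for every $n\ge1$,
\[
\E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le
\Big(\frac{AS}2+2b_1\Lambda\Big)\frac{\sqrt{8b_0Bm}}{n^{1/4}} .
\]
\end{theorem}

This is the rate of Wu and Li without the factor $\log n$. To obtain their exact
constants as well, we use the fact that a class containing steep networks must
have a large $b_0$.

\begin{lemma}[Slope and loss]\label{lem-slope}
Under Assumptions \ref{as-loss} and \ref{as-input}, $m\Lambda^2\le16Ab_0$.
\end{lemma}

\begin{corollary}[The bound of Wu and Li]\label{cor-WL}
Under the assumptions of Theorem~\ref{thm-grad}, for every $n\ge1$,
\begin{multline*}
\E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le
\frac1{n^{1/4}}\Big(\frac rL\Big)^{2L}\Big(1+\frac{S^2}{16}\Big)\\
+48\big(1+\min\{b_1,b_1^2\}\big)b_0r\Big(\frac r{L-1}\Big)^{L-1}
\frac{\sqrt{2L\log P}}{n^{1/4}}
\Big(1+\log_+(c_1\sqrt n)\sqrt{\E\|x\|_\infty^2}\Big),
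\end{multline*}
with $c_1$ as in \eqref{c1}. Moreover, for $L\ge3$,
\begin{equation}\label{SM}
1+\frac{S^2}{16}\le2+\frac{L^2}8\max_{2\le k\le L-1}\Big(\frac rk\Big)^{2k}.
\end{equation}
\end{corollary}

\begin{remark}\label{rem-WL}
Substituting \eqref{SM} gives Theorem 3.16 of \citet{WL}. Three details of their
statement need comment.

(i) They state the factor $1+b_1$, while their proof ends with $1+b_1^2$. The
corollary gives both versions.

(ii) They write $\log$ where we write $\log_+$. The two agree when
$c_1\sqrt n\ge1$. Outside that range their formula needs correcting, since it
tends to $-\infty$ as the hidden widths grow with everything else fixed.

(iii) For $L=2$ their maximum is over the empty set, because their Laplacian
bound omits the term $k=1$ of $S$. The corollary covers this case with $S=r$.
\end{remark}

\section{Conclusion}

The convergence of partial derivatives rests on three facts. The increments of a
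network in its weights are dominated by a linear map with short columns. The
gradient and Laplacian in the input are bounded. Integration by parts then
bounds the squared gradient error by a multiple of the model error. The boundary
condition on $\hat f$, which is restrictive, enters only in the last step, so
an attempt to weaken it can reuse the first two unchanged.

\appendix

\section{Proof of Section \ref{sec-model}}

\begin{proof}[Proof of Lemma \ref{lem-linear}]
Write $\Theta-\Theta'=(\eta_1,\dots,\eta_L)$. Since $\varTheta_r$ is convex, it
suffices to bound the derivative of the output in this direction at an arbitrary
point of $\varTheta_r$. At such a point $\|z_1\|_2\le a_1\|x\|_\infty$, and the
map $z_{l-1}\mapsto z_l$ sends $0$ to $0$ and is $a_l$-Lipschitz in the
Euclidean norm. Hence $\|\sigma(z_{l-1})\|_2\le a_1\cdots a_{l-1}\|x\|_\infty$,
and the gradient $\delta_l$ of the output with respect to $z_l$ satisfies
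$\|\delta_l\|_2\le a_{l+1}\cdots a_L$. By the chain rule and \eqref{amgm} with
$k=L-1$, the directional derivative has absolute value
\[
\Big|\delta_1\cdot\eta_1x+\sum_{l=2}^L\delta_l\cdot\eta_l\sigma(z_{l-1})\Big|
\le C\Big(\|\eta_1x\|_2+\sum_{l=2}^L\|x\|_\infty\|\eta_l\|_F\Big).
\]
By Cauchy--Schwarz, this is at most $C\sqrt L\,\|T_x(\Theta-\Theta')\|_2$.
\end{proof}

We use two textbook facts about Gaussian variables.
\begin{itemize}
\item[(G1)] \emph{Sudakov--Fernique inequality}
\citep[Theorem 7.2.11]{Vershynin}. Let $X,Y$ be centered Gaussian processes with
continuous paths on a compact subset of $\R^P$. If
$\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then
$\E\sup_tX_t\le\E\sup_tY_t$.
\item[(G2)] If $Z\in\R^P$ is centered Gaussian and its coordinates have variance
at most $v$, then $\E\|Z\|_\infty\le\sqrt{2v\log(2P)}$. This follows by
optimizing $e^{t\E\|Z\|_\infty}\le2Pe^{t^2v/2}$ over $t>0$.
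\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm-model}]
All suprema are over $\Theta\in\varTheta_r$. Let
$\ell_i(\Theta)=(f_\Theta(x_i)-y_i)^2$, let $\ell_i'$ be the same losses on an
independent sample, and let $\gamma_i$ be independent standard Gaussians,
independent of both samples. The excess risk of $f$ is $\|f-f_0\|_{L^2}^2$, and
the empirical risk of $\hat f$ is at most that of $f_0$. This gives the first
step of the usual symmetrization:
\begin{equation}\label{symm}
\begin{aligned}
n\,\E\|\hat f-f_0\|_{L^2}^2
&\le\E\sup\sum_i\big(\ell_i'(\Theta)-\ell_i(\Theta)\big)\\
&\le2\,\E\sup\sum_i\sign(\gamma_i)\,\ell_i(\Theta)
\le\sqrt{2\pi}\;\E\sup\sum_i\gamma_i\ell_i(\Theta).
\end{aligned}
\end{equation}
The second step holds because the processes $\ell_i'-\ell_i$ are independent and
symmetric. The third is Jensen's inequality in the $|\gamma_i|$, whose mean is
$\sqrt{2/\pi}$.

Now fix the data. With independent standard Gaussian vectors $G_i$, put
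\[
X_\Theta=\sum_i\gamma_i\ell_i(\Theta),\qquad
Z=\sum_iT_{x_i}^\top G_i,\qquad
Y_\Theta=2b_0C\sqrt L\;\Theta\cdot Z .
\]
The function $t\mapsto t^2$ is $2b_0$-Lipschitz on $[-b_0,b_0]$, so
Lemma~\ref{lem-linear} gives
\[
\E(X_\Theta-X_{\Theta'})^2
\le4b_0^2C^2L\sum_i\|T_{x_i}(\Theta-\Theta')\|_2^2
=\E(Y_\Theta-Y_{\Theta'})^2 .
\]
By the bound on the columns of $T_x$, each coordinate of $Z$ has variance at
most $v=\sum_i\|x_i\|_\infty^2$. From (G1), (G2) and $\log(2P)\le2\log P$,
\[
\E\sup X_\Theta\le\E\sup Y_\Theta=2b_0C\sqrt L\;r\,\E\|Z\|_\infty
\le2\sqrt2\,b_0B\sqrt v .
\]
Average over the data, using $\E\sqrt v\le m\sqrt n$, and substitute into
\eqref{symm}. The resulting constant is $4\sqrt\pi<8$.
\end{proof}

\section{Proof of Section \ref{sec-grad}}

\begin{proof}[Proof of Lemma \ref{lem-deriv}]
Put $\pi_l=a_1\cdots a_l$. We claim that each coordinate $u$ of $z_l$ satisfies
\[
\|\nabla u\|_1\le\pi_l,\qquad
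|\Delta u|\le\tfrac14\pi_l(\pi_1+\dots+\pi_{l-1}).
\]
For $l=1$ this holds because $u$ is linear. If it holds for $l$, the identities
\[
\nabla\sigma(u)=\sigma'(u)\nabla u,\qquad
\Delta\sigma(u)=\sigma'(u)\Delta u+\sigma''(u)\|\nabla u\|_2^2
\]
give $\|\nabla\sigma(u)\|_1\le\pi_l$ and
$|\Delta\sigma(u)|\le\frac14\pi_l(\pi_1+\dots+\pi_l)$. A coordinate of $z_{l+1}$
is a linear combination of such functions $\sigma(u)$, with coefficients of
$\ell_1$-norm at most $a_{l+1}$. This proves the claim. Take $l=L$ and apply
\eqref{amgm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-grad}]
Let $g=\hat f-f_0$. By Assumption~\ref{as-boundary}, the field $gp\nabla g$ has
no flux through $\partial\X$, so its divergence integrates to zero. With
Lemma~\ref{lem-deriv} and Assumption~\ref{as-density}, this gives
\[
\|\nabla g\|_{L^2}^2
=-\int_\X g\,(\Delta g+\nabla g\cdot\nabla\log p)\,p\,dx
\le\Big(\frac{AS}2+2b_1\Lambda\Big)\|g\|_{L^2}.
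\]
Take expectations, and apply Jensen's inequality and Theorem~\ref{thm-model}.
\end{proof}

The rate is now proved. The last two proofs serve only to match the constants of
\citet{WL}.

\begin{proof}[Proof of Lemma \ref{lem-slope}]
Let $\rho=\sup_{x\in\X}\|x\|_\infty\ge m$. Fix $\Theta\in\varTheta_r$ with all
$a_l>0$, since otherwise $f_\Theta=0$. Define scalar functions $\phi_1(t)=a_1t$
and $\phi_l=a_l\,\sigma\circ\phi_{l-1}$. They are convex, nondecreasing and zero
at $0$. Since $|\sigma(t)|\le\sigma(|t|)$ and $\sigma'$ is nondecreasing,
induction on $l$ shows that each coordinate $u$ of $z_l$ satisfies
$|u|\le\phi_l(\rho)$ and $\|\nabla u\|_1\le\phi_l'(\rho)$ on $\X$. So it suffices
to bound $\rho\,\phi_L'(\rho)^2$.

As $\F_r=-\F_r$, Assumption~\ref{as-loss} gives $|f|\le b_0$ on $\X$ for all
$f\in\F_r$. Consider the network with a single path, starting at $x^j$, whose
weights are $\pm(a_1+a_L/2),a_2,\dots,a_{L-1},a_L/2$. It lies in $\F_r$ and
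computes $\frac12\phi_L(\pm(1+h)x^j)$, where $h=a_L/(2a_1)$. Taking the supremum
over $x$, $j$ and the sign, and using convexity, we get
\[
2b_0\ge\phi_L(\rho+h\rho)\ge h\rho\,\phi_L'(\rho).
\]
Together with $\phi_L'\le a_1\cdots a_L$ and \eqref{amgm}, this yields
\[
\rho\,\phi_L'(\rho)^2\le16b_0\,(a_1/2)^2a_2\cdots a_{L-1}\le16b_0A.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-WL}]
Put $\mathcal E=n^{1/4}\,\E\|\nabla\hat f-\nabla f_0\|_{L^2}^2$ and
\[
K=8b_0Bm,\qquad U=A^2(1+S^2/16),\qquad
V=48b_0B\big(1+m\log_+(c_1\sqrt n)\big).
\]
We must show that $\mathcal E\le U+(1+\min\{b_1,b_1^2\})V$. Since $rC\ge LA$, we
have $B\ge AL^{3/2}\sqrt{2\log P}\ge A$.

Suppose first that $K\le V$. Theorem~\ref{thm-grad} gives
$\mathcal E\le\frac12AS\sqrt K+2b_1\Lambda\sqrt K$. By AM--GM, the first term is
at most $A^2S^2/16+V$ and the second is at most $A^2+b_1^2V$. By
Lemma~\ref{lem-slope}, the second is also at most
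$2b_1b_0\sqrt{128AB}\le b_1V$. The claim follows.

Suppose now that $K>V$. Then $m>6$ and $c_1\sqrt n<e^{1/6}<2$. Since $R\ge m$,
\eqref{c1} gives $\sqrt n\le12rB/(Am)$. For such small $n$ the trivial bound
$\mathcal E\le4\Lambda^2n^{1/4}$ is enough. Indeed, by $\Lambda\le A$ and
Lemma~\ref{lem-slope},
\[
\mathcal E^2\le16A^2\cdot\frac{16Ab_0}m\cdot\frac{12rB}{Am}
\le96\,rA^2b_0B\le4UV\le(U+V)^2,
\]
where the third inequality uses $1+S^2/16\ge S/2\ge r/2$.

Finally, let $L\ge3$ and $M=\max_{2\le k\le L-1}(r/k)^k$. Then
$r\le1+r^2/4\le1+M$, so $S\le1+LM$ and $S^2\le2+2L^2M^2$. This proves
\eqref{SM}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron and Klusowski(2019)]{BK}
Barron, A. R. and Klusowski, J. M. (2019). Complexity, statistical risk, and
metric entropy of deep nets using total path variation. arXiv:1902.00800.

\bibitem[Bartlett and Mendelson(2002)]{BM}
Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities:
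risk bounds and structural results. \emph{Journal of Machine Learning Research}
\textbf{3} 463--482.

\bibitem[Chi(2010)]{Chi}
Chi, Z. (2010). Stochastic Lipschitz continuity for high dimensional Lasso with
multiple linear covariate structures or hidden linear covariates.
arXiv:1011.1384.

\bibitem[Ding et~al.(2024)]{Ding}
Ding, Z., Duan, C., Jiao, Y. and Yang, J. Z. (2024). Semi-supervised deep
Sobolev regression: estimation and variable selection by ReQU neural network.
arXiv:2401.04535.

\bibitem[Golowich et~al.(2018)]{Golowich}
Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample
complexity of neural networks. In \emph{Conference on Learning Theory} 297--299.
arXiv:1712.06541.

\bibitem[Maurer(2016)]{Maurer}
Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities.
In \emph{Algorithmic Learning Theory} 3--17.

\bibitem[Nakhleh and Nowak(2026)]{NN}
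Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: a unifying
perspective on depth and complexity. arXiv:2607.05546.

\bibitem[Neyshabur et~al.(2015)]{Neyshabur}
Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in
neural networks. In \emph{Conference on Learning Theory} 1376--1401.

\bibitem[Rosasco et~al.(2013)]{Rosasco}
Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013).
Nonparametric sparsity and regularization. \emph{Journal of Machine Learning
Research} \textbf{14} 1665--1714.

\bibitem[Taheri et~al.(2021)]{Taheri}
Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for
regularized neural networks. \emph{Neural Networks} \textbf{142} 148--161.

\bibitem[van~de Geer(2012)]{vdG}
van de Geer, S. (2012). Generic chaining and the $\ell_1$-penalty.
arXiv:1205.3703.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}, 1st ed. Cambridge
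University Press.

\bibitem[Wu and Li(2024)]{WL}
Wu, D. and Li, X. (2024). Sparse deep neural networks for nonparametric
estimation in high-dimensional sparse regression. arXiv:2406.18137.

\bibitem[Xu and Yang(2026)]{XY}
Xu, Y. and Yang, J. Z. (2026). Gradient-penalized deep learning under convex
losses: joint estimation of functions and their gradients. arXiv:2612.34297.

\end{thebibliography}

\end{document}
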